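\documentclass[nofootinbib,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{remark}{\par\medskip\noindent{\bf Remark.\ }\itshape}{\par\medskip}

\newcommand{\mbf}{\mathbf}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bp}{\boldsymbol{\phi}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Paired Mode Updates Flatten Boltzmann Machines in Nearly Linearly Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stability analysis of mode-assisted training rests on a theorem of Manukian, Pei, Bearden and Di Ventra: a ground-state update lowers the energy variance of an unbiased $n\times m$ restricted Boltzmann machine (RBM) when the learning rate is below $-2E_0/nm$, and lowers it most at $-E_0/nm$. We prove a stronger theorem for two consecutive updates with a common rate. Such a pair never raises the variance of an unbiased machine, however large the rate, and its decrease is bounded below through the ground state energy of every sub-machine. For $n\le m$, an explicit choice of rates then reduces the variance of every RBM by a factor $\eps$ in $O(m\log n\log(1/\eps))$ updates, whereas the one-step optimal rate needs $\Theta(nm\log(1/\eps))$ in the worst case. Our contraction per pair is optimal up to a constant for all layer sizes. For layers of comparable size, no schedule improves on our count by more than a factor $O(\log n)$, down to exponentially small $\eps$. The convergence theorem also covers biases and deep Boltzmann machines.
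\end{abstract}

\maketitle

A restricted Boltzmann machine (RBM) is usually trained with short Markov chains started at the data~\cite{hinton}, and such chains can miss peaks of probability that form elsewhere. Mode-assisted training, introduced by Manukian, Pei, Bearden and Di Ventra~\cite{mode}, removes these peaks by occasionally computing the ground state and moving the weights against it. The method has since been applied to deep Boltzmann machines~\cite{deep} and to quantum state tomography~\cite{tomo}. Ground-state updates also drive Welling's herding~\cite{herding}.

The main theorem of Ref.~\onlinecite{mode} (``Decrease in Energy Variance'') isolates the ground-state part of the update. It concerns an unbiased $n\times m$ RBM with ground state energy $E_0$. One update with learning rate $0<\gamma<-2E_0/nm$ lowers the variance of the energy over all states, and $\gamma=-E_0/nm$ lowers it most. That rate is presented there as the quickest route to a uniform distribution, although the proof covers a single iteration.

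The iterated procedure is known under other names. It is matching pursuit~\cite{mallat} with rank-one sign matrices, and it is the subgradient method with Polyak's step~\cite{polyak} applied to the norm $-E_0$. It is also the greedy signed cut decomposition of Riasanovsky and El Kazdadi~\cite{signed}, which builds on work of Frieze and Kannan~\cite{fk}. The classical analyses~\cite{mallat,polyak,goffin} give a contraction of $1-1/nm$ per update. The same factor appears for greedy decompositions with ternary factors, from Kolda and O'Leary~\cite{sdd} to recent work~\cite{externd}. We know of no better worst-case guarantee for ground-state updates.

Here we show that the one-step optimal rate is slower than necessary by a polynomial factor, and that changing only the learning rates repairs this. We prove $i)$ a variance inequality for pairs of updates that holds at every learning rate, $ii)$ convergence in a number of updates nearly linear in the number of nodes, with or without biases, $iii)$ a faster bound when one layer is much smaller than the other, and $iv)$ lower bounds for the one-step rate, for pairs, and for arbitrary schedules.

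Two related lines of work should be distinguished from ours. First, if the rank-one directions may be chosen freely, faster decompositions are available, because rounding singular vectors to ternary vectors loses only logarithmic factors~\cite{bn,tsvd}. A mode update has no such freedom: its direction is the current ground state. Second, steps that fail to descend individually are known to accelerate gradient descent on smooth functions (see Ref.~\onlinecite{hedging} for a survey). We use the same principle of judging several steps together, but our objective is not smooth, and the gain comes from a cancellation between two ground states.

Section~\ref{single} reviews the single update and explains why it is slow. Section~\ref{paired} presents paired updates and their learning rates. Section~\ref{results} states the convergence theorems and lower bounds, and Sec.~\ref{conclusions} lists what remains open. The proofs are in the appendices.

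\section{Flattening RBMs with Single Updates}\label{single}

By a {\it machine} we mean a bipartite graph on $N$ nodes with a coupling $\theta_{uw}$ on each edge and a bias $\theta_u$ on $b$ of the nodes. It is {\it unbiased} if $b=0$. This includes RBMs and deep Boltzmann machines, whose even and odd layers form the two classes of nodes. There are $d$ parameters in all, of which $d_u\ge1$ are attached to node $u$, and we set $\Delta=\max_u d_u$.

As in the theorem of Ref.~\onlinecite{mode}, states are vectors $\mbf s\in\{-1,1\}^N$. Let $\bp(\mbf s)\in\{-1,1\}^d$ list the products $s_us_w$ over edges and the spins $s_u$ of the biased nodes. The energy is $E(\mbf s)=-\bt\cdot\bp(\mbf s)$, and we write
\begin{equation}
M(\bt)=\max_{\mbf s}\bt\cdot\bp(\mbf s)=-E_0 .
\end{equation}
Under the uniform measure on states, the entries of $\bp$ are orthonormal and have mean zero. The energy variance is therefore
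\begin{equation}
V(\bt)=\|\bt\|^2 .
\end{equation}
All norms are Euclidean, and $\|\cdot\|$ is the Frobenius norm on matrices. Since $|E(\mbf s)|\le\sqrt{dV}$, the Boltzmann distribution satisfies $|\ln(2^Np(\mbf s))|\le2\sqrt{dV}$. Driving $V$ to zero thus flattens the distribution at every state.

For an $n\times m$ RBM we order the layers so that $n\le m$. In the unbiased case $\bt$ is the weight matrix $\W$, $\bp(\mbf v,\mbf h)=\mbf v\mbf h^T$, and $d=nm$.

\subsection{The One-Step Optimal Rate}

A {\it mode update} with rate $\gamma$ is
\begin{equation}\label{update}
\bt'=\bt-\gamma\,\bp(\mbf s),\qquad \mbf s\text{ a ground state of }\bt .
\end{equation}
Ties are broken arbitrarily unless we say otherwise. This is the update analyzed in the theorem of Ref.~\onlinecite{mode}. It omits the data term, to which we return in Appendix~\ref{variants}. Expanding the square gives
\begin{equation}\label{onestep}
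V(\bt)-V(\bt')=\gamma\,\big(2M(\bt)-\gamma d\big),
\end{equation}
which for $d=nm$ is that theorem. The largest decrease is $M^2/d$, attained at $\gamma=M/d$.

In an unbiased machine, reversing one class of nodes changes the sign of the energy. Hence $M=\max|E|$, and
\begin{equation}\label{MV}
V\le M^2\le dV .
\end{equation}
The best single update therefore removes at least a fraction $1/nm$ of the variance of an unbiased RBM. It removes exactly this fraction if only one weight is nonzero. The trouble is that the update moves all $nm$ weights by the same amount, even when the variance sits on a few of them.

\section{Paired Mode Updates}\label{paired}

A {\it pair} with rate $\gamma$ consists of two consecutive mode updates $\bt\to\bt'\to\bt''$, both with rate $\gamma$. When $\gamma$ is large the first update overshoots. The second ground state then has nearly the opposite products $s_us_w$, and the two updates cancel on most couplings. What survives is concentrated near the nodes where a change is useful.

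\subsection{Variance Decrease from Sub-Machines}

\begin{definition}[Sub-Machine]
For a set $U$ of nodes, the {\bf sub-machine} on $U$ keeps the biases in $U$ and the couplings with both ends in $U$. Let $M_U$ be minus its ground state energy, with $M_\emptyset=0$, and let
\begin{equation*}
D_U=b+\sum_{u\in U}d_u .
\end{equation*}
\end{definition}

\begin{theorem}[Variance Decrease under a Pair]\label{thm:pair}
For every machine, every $\gamma>0$ and every set $U$ of nodes, a pair with rate $\gamma$ satisfies
\begin{equation}\label{main}
V(\bt)-V(\bt'')\ \ge\ 2\gamma\,\big(2M_U-\gamma D_U\big).
\end{equation}
In particular, a pair never increases the variance of an unbiased machine.
\end{theorem}

The last statement is the case $U=\emptyset$. When $U$ contains all nodes, $D_U=2d$, and the right side of Eq.~(\ref{main}) is the decrease~(\ref{onestep}) at rate $2\gamma$. So splitting an update into two halves always retains the decrease guaranteed in Ref.~\onlinecite{mode}.

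The improvement comes from the other sets $U$. For an unbiased RBM with one nonzero weight, take $U$ to be its two endpoints. With $\gamma=M_U/D_U$ the pair removes a fraction at least $2/(n+m)$ of the variance, in place of $1/nm$. The updates themselves do not use $U$. It enters only through the choice of $\gamma$.

\subsection{Choosing the Learning Rate}

There are exponentially many sub-machines, but it suffices to examine $N$ of them. For $u\in U$, define the strength of $u$ within $U$ by
\begin{equation}
\rho_u(U)^2=\theta_u^2+\sum_{w\in U}\theta_{uw}^2 ,
\end{equation}
where absent parameters count as zero. Algorithm~\ref{alg} repeatedly deletes the node of least strength per parameter. This is a weighted form of the smallest-last ordering of Matula and Beck~\cite{mb}, which Charikar used to find dense subgraphs~\cite{charikar}. Computing $\gamma$ takes $O(N^2)$ arithmetic operations and requires no ground states.

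\begin{algorithm}[H]
\caption{One pair of mode updates, for $\bt\ne0$}\label{alg}
\begin{algorithmic}[1]
\State $U_1\gets$ all nodes
\For{$k=1,\dots,N$}
\State $u_k\gets\operatorname{argmin}_{u\in U_k}\rho_u(U_k)/d_u$
\State $\lambda_k\gets\rho_{u_k}(U_k)/d_{u_k}$
\State $w_k\gets\sum_{u\in U_k}d_u$,\quad $\mu_k\gets\lambda_kw_k/\sqrt8$
\State $U_{k+1}\gets U_k\setminus\{u_k\}$
\EndFor
\State $k_*\gets\operatorname{argmax}_k\ \mu_k^2/(b+w_k)$
\State $\gamma\gets\mu_{k_*}/(b+w_{k_*})$
\State Apply Eq.~(\ref{update}) twice with rate $\gamma$
\end{algorithmic}
\end{algorithm}

\section{Results}\label{results}

Let $V_t$ be the variance after $t$ updates, and let $0<\eps<1$. With $H_k=1+\frac12+\dots+\frac1k$, put
\begin{equation}\label{Lambda}
\Lambda=\begin{cases}
2mH_n & \text{for an unbiased RBM},\\
11mH_n & \text{for an RBM with all biases},\\
(\Delta+b)H_{2d} & \text{for any other machine}.
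\end{cases}
\end{equation}
In every case $\Lambda=O(N\log N)$.

\begin{theorem}[Nearly Linear Convergence]\label{thm:conv}
For every machine, Algorithm~\ref{alg} gives
\begin{equation*}
V(\bt'')\le\Big(1-\frac1{4\Lambda}\Big)V(\bt).
\end{equation*}
Repeating it reduces the variance to at most $\eps V_0$ within $2\lceil4\Lambda\ln(1/\eps)\rceil$ mode updates.
\end{theorem}

When one layer is very small, the dependence on the larger layer can be made polylogarithmic.

\begin{theorem}[Thin Machines]\label{thm:thin}
For every unbiased $n\times m$ RBM with $m\ge2$, an explicit choice of learning rates reduces the variance to at most $\eps V_0$ within
\begin{equation*}
O\big((n^2+n\log m)\log(m/\eps)\big)
\end{equation*}
mode updates.
\end{theorem}

Since $\min(m,n^2)\le(nm)^{2/3}$, the two theorems together improve on $nm$ by a polynomial factor for every shape of unbiased RBM. The next theorem shows that the earlier rate really is this slow, and limits any further gain.

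\begin{theorem}[Lower Bounds]\label{thm:lower}
\mbox{}

{\rm(a)} Start from the unbiased $n\times m$ RBM whose only nonzero weight is $W_{11}=1$, and let $0<\delta<2$. If every update has $0\le\gamma\le(2-\delta)M/nm$, then $V_T\ge V_0/4$ for all $T\le\delta nm/8$. If $n\ge51$ and every update has $0\le\gamma\le M/nm$, then ties can be broken so that, for all $T$,
\begin{equation*}
V_T\ge\Big(1-\frac8{nm}\Big)^TV_0 .
\end{equation*}

{\rm(b)} For all $2\le n\le m$ there is an unbiased $n\times m$ RBM on which two mode updates, with any two real rates, leave
\begin{equation*}
V_2\ge\Big(1-\frac{225}{mH_{\lfloor n/2\rfloor}}\Big)V_0 .
\end{equation*}

{\rm(c)} Give any machine independent standard normal parameters, and let $\eps\le1/120$. With probability at least $1-\eps^{d/16}-(2/e)^{d/2}$, every sequence of mode updates that reaches $V_T\le\eps V_0$ has
\begin{equation*}
T>\min\Big\{\frac d2,\ \frac d{16N}\log_2\frac1\eps\Big\},
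\end{equation*}
even if the rates are chosen with full knowledge of the machine.
\end{theorem}

By part (a), the speedup is impossible with rates that stay a fixed fraction below the threshold $-2E_0/nm$ of Ref.~\onlinecite{mode}. By part (b), the contraction in Theorem~\ref{thm:conv} for unbiased RBMs is optimal for two updates up to a constant, including the logarithm. By part (c), when $m=O(n)$ and $2^{-m}\le\eps\le1/120$, the total count is within a factor $O(\log n)$ of the best possible. Table~\ref{table} collects the comparison.

\begin{table}[h]
\begin{tabular}{|l||c|}
\hline
Learning rates & Mode updates\\ \hline\hline
$-E_0/nm$ (Ref.~\onlinecite{mode}) & $\Theta(nm\log(1/\eps))$\\ \hline
Theorem~\ref{thm:conv} & $O(m\log n\log(1/\eps))$\\ \hline
Theorem~\ref{thm:thin} & $O((n^2+n\log m)\log(m/\eps))$\\ \hline
Any schedule & $\Omega(n\log(1/\eps))$\\ \hline
\end{tabular}
\caption{Worst-case number of mode updates that reduce the energy variance of an unbiased $n\times m$ RBM by a factor $\eps$, for $51\le n\le m$ and $2^{-m}\le\eps\le1/120$. The upper bound in the first row is classical.}\label{table}
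\end{table}

Appendix~\ref{variants} gives three variants of Theorem~\ref{thm:conv}. For unbiased machines, the rate can be drawn at random knowing only $V$ and the architecture. Exact ground states can be replaced by the output of any heuristic solver, after a comparison with two trial states. Finally, for unbiased RBMs with small weights, the convergence rate survives the addition of the data term, for every data distribution.

\section{Conclusions}\label{conclusions}

The learning rate that is best for one mode update is far from best over many. Taking updates in equal pairs lets them act on the sub-machine that carries the variance. For $n\times n$ RBMs this lowers the worst-case number of updates needed per constant-factor decrease from order $n^2$ to $O(n\log n)$, and order $n$ is necessary.

We do not know whether longer patterns of rates can remove the remaining logarithm. For very unequal layers, a gap remains between the lower bound $n$ and the upper bound $\min(m,n^2)$, up to logarithms. Like the theorem they strengthen, our results measure how fast the mode term flattens the energy. The data term is covered only for small weights, and we make no claim about the likelihood reached when mode updates are mixed with contrastive divergence.

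\onecolumngrid
\appendix

\section{Stability of Paired Updates}\label{app:pair}

We first prove Theorem~\ref{thm:pair}. We then show that one of the sub-machines examined by Algorithm~\ref{alg} has a low enough ground state to give Theorem~\ref{thm:conv}.

\subsection{Trial States}

Fix a set $U$ of nodes. For $\mbf z\in\{-1,1\}^U$, let $f_U(\mbf z)$ be minus the energy of $\mbf z$ in the sub-machine on $U$, so that $M_U=\max f_U$.

\begin{definition}[Trial States]
Given a state $\mbf s$, let $\bar{\mbf s}$ be $\mbf s$ with all spins in the second class of the bipartition reversed. The {\bf trial states} $\mbf x_\pm$ and $\mbf y_\pm$ all equal $\mbf z$ on $U$. Outside $U$, we set $\mbf x_\pm=\pm\mbf s$ and $\mbf y_\pm=\pm\bar{\mbf s}$.
\end{definition}

\begin{lemma}[Comparison]\label{lem:compare}
Let $\mbf s,\mbf s'$ be any states, let $\gamma>0$, and put $\bt'=\bt-\gamma\bp(\mbf s)$ and $\bt''=\bt'-\gamma\bp(\mbf s')$. Suppose that, for both signs,
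\begin{equation}\label{beats}
\bt\cdot\bp(\mbf s)\ge\bt\cdot\bp(\mbf x_\pm),\qquad
\bt'\cdot\bp(\mbf s')\ge\bt'\cdot\bp(\mbf y_\pm).
\end{equation}
Then $V(\bt)-V(\bt'')\ge2\gamma\,(2f_U(\mbf z)-\gamma D_U)$.
\end{lemma}

\begin{proof}
Divide the $d$ parameters into three groups. The group $\mathcal I$ consists of the parameters of the sub-machine. The group $\mathcal O$ consists of the couplings with no end in $U$. The group $\mathcal R$ consists of the couplings with exactly one end in $U$ and the biases outside $U$. The expression $b+\sum_{u\in U}d_u$ counts each parameter of $\mathcal I$ twice, each of $\mathcal R$ once, and none of $\mathcal O$. Therefore
\begin{equation*}
D_U=2|\mathcal I|+|\mathcal R|=d-|\mathcal O|+|\mathcal I| .
\end{equation*}
Reversing all spins outside $U$ changes the sign of exactly those entries of $\bp$ that lie in $\mathcal R$. Listing the groups in the order $\mathcal I,\mathcal O,\mathcal R$, we get
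\begin{equation*}
\mbf P:=\frac{\bp(\mbf x_+)+\bp(\mbf x_-)}2=\big(\bp_{\mathcal I}(\mbf z),\ \bp_{\mathcal O}(\mbf s),\ 0\big),\qquad
\mbf Q:=\frac{\bp(\mbf y_+)+\bp(\mbf y_-)}2=\big(\bp_{\mathcal I}(\mbf z),\ -\bp_{\mathcal O}(\mbf s),\ 0\big).
\end{equation*}
The minus sign in $\mbf Q$ arises because every edge has exactly one end in the second class. By Eq.~(\ref{beats}),
\begin{equation*}
\bt\cdot\bp(\mbf s)+\bt'\cdot\bp(\mbf s')
\ \ge\ \bt\cdot(\mbf P+\mbf Q)-\gamma\,\bp(\mbf s)\cdot\mbf Q
\ \ge\ 2f_U(\mbf z)+\gamma\big(|\mathcal O|-|\mathcal I|\big).
\end{equation*}
Expanding the two squares gives
\begin{equation}\label{twostep}
V(\bt)-V(\bt'')=2\gamma\big[\bt\cdot\bp(\mbf s)+\bt'\cdot\bp(\mbf s')-\gamma d\big],
\end{equation}
and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Ground states satisfy Eq.~(\ref{beats}) for every $\mbf z$. Apply the lemma with a maximizer of $f_U$.
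\end{proof}

\subsection{Ground State Energy of a Sub-Machine}

We use Khintchine's inequality with Szarek's constant~\cite{szarek}: for independent uniform signs $\xi_j$ and real numbers $a_j$,
\begin{equation*}
\E\Big|\sum_ja_j\xi_j\Big|\ge\frac1{\sqrt2}\Big(\sum_ja_j^2\Big)^{1/2}.
\end{equation*}
By symmetry, the left side is unchanged if one of the signs is fixed to $+1$. The next lemma is Littlewood's mixed-norm inequality~\cite{littlewood} with biases included.

\begin{lemma}\label{lem:khin}
Let $A$ be the part of $U$ in either class of the bipartition. Then $M_U\ge\frac1{\sqrt2}\sum_{u\in A}\rho_u(U)$. Moreover, in $O(d)$ operations one can sample a state $\mbf z$ with
\begin{equation*}
M_U\ \ge\ \E f_U(\mbf z)\ \ge\ \frac1{\sqrt8}\sum_{u\in U}\rho_u(U).
\end{equation*}
\end{lemma}

\begin{proof}
Give the nodes of $U\setminus A$ independent uniform signs, and align each $u\in A$ with its field $\theta_u+\sum_{w\in U\setminus A}\theta_{uw}z_w$. The biases of $U\setminus A$ contribute zero on average, so
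\begin{equation*}
\E f_U(\mbf z)=\sum_{u\in A}\E\Big|\theta_u+\sum_{w\in U\setminus A}\theta_{uw}z_w\Big|\ge\frac1{\sqrt2}\sum_{u\in A}\rho_u(U).
\end{equation*}
This proves the first claim. For the second, choose the class of $A$ by a fair coin.
\end{proof}

\subsection{Rate of Convergence}

The argument below charges each parameter to the first of its nodes to be deleted. Similar splittings of a matrix into rows and columns go back to Varopoulos~\cite{varopoulos}.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
We use the notation of Algorithm~\ref{alg}. Every $u\in U_k$ has $\rho_u(U_k)\ge\lambda_kd_u$, so Lemma~\ref{lem:khin} gives
\begin{equation}\label{Mk}
M_{U_k}\ge\E f_{U_k}(\mbf z)\ge\mu_k .
\end{equation}
Also $D_{U_k}=b+w_k$. Theorem~\ref{thm:pair}, with $U=U_{k_*}$ and the rate chosen by the algorithm, shows that the variance falls by at least
\begin{equation}\label{g}
g:=\max_k\frac{2\mu_k^2}{b+w_k}=\max_k\frac{\lambda_k^2w_k^2}{4(b+w_k)} .
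\end{equation}
Each parameter appears in exactly one of the sums $\rho_{u_k}(U_k)^2$. Hence
\begin{equation}\label{charge}
V=\sum_k\lambda_k^2d_{u_k}^2\le4g\,\Sigma,\qquad
\Sigma:=\sum_k\Big(\frac{d_{u_k}^2}{w_k}+b\,\frac{d_{u_k}^2}{w_k^2}\Big).
\end{equation}
It remains to show that $\Sigma\le\Lambda$.

In general $d_{u_k}=w_k-w_{k+1}$, with $w_{N+1}=0$ and $w_1\le2d$. Thus $d_{u_k}/w_k\le\sum_{j=w_{k+1}+1}^{w_k}1/j$, and so $\sum_kd_{u_k}/w_k\le H_{2d}$. Since $d_{u_k}\le\Delta$ and $d_{u_k}\le w_k$, we get $\Sigma\le(\Delta+b)H_{2d}$.

In an RBM with no biases or with all biases, $d_u$ is constant on each layer. If $U_k$ contains $i$ nodes from the layer of $u_k$, then $w_k\ge i\,d_{u_k}$, and each value of $i$ occurs once per layer. Also $nH_m\le mH_n$, because $H_k/k$ is decreasing. Without biases this gives $\Sigma\le mH_n+nH_m\le2mH_n$. With biases it gives
\begin{equation*}
\Sigma\le(m+1)H_n+(n+1)H_m+(n+m)\frac{\pi^2}3\le4mH_n+7m\le11mH_n . \qedhere
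\end{equation*}
\end{proof}

\section{Machines with One Small Layer}\label{app:thin}

In this appendix the machine is an unbiased $n\times m$ RBM. Let $\rho_j$ be the norm of column $j$ of $\W$. Let $c_j=|\sum_iv_iW_{ij}|$ be the field on that column in the ground state $(\mbf v,\mbf h)$ used by the next update. The optimality of $\mbf h$ and Lemma~\ref{lem:khin} give
\begin{equation}\label{cols}
\sum_jc_j=M,\qquad\sum_j\rho_j\le\sqrt2\,M .
\end{equation}

\subsection{Pairs Act on Cuts}

\begin{definition}[Cut]
For a set $X$ of rows and a set $Y$ of columns, the {\bf cut} $K(X,Y)$ is the set of entries $(X\times Y^c)\cup(X^c\times Y)$. We write $\mbf 1_K$ for its indicator matrix and $\W(K)=\sum_{(i,j)\in K}W_{ij}$.
\end{definition}

Let $\mbf J$ be the all-ones matrix. The matrices $\mbf v\mbf h^T$ are exactly the matrices $2\cdot\mbf 1_K-\mbf J$ with $K$ a cut. The complement of a cut is a cut, and so is any union of columns.

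\begin{lemma}[Column Pairs]\label{lem:lock}
If $\gamma>M/m$, then a pair with rate $\gamma$ decreases each $\rho_j^2$ by exactly $4\gamma\max(c_j-\gamma n,0)$.
\end{lemma}

\begin{proof}
As in Ref.~\onlinecite{mode}, change the signs of rows and columns so that the first ground state has $\mbf v\mbf h^T=\mbf J$. Column $j$ then sums to $c_j$. Write the second ground state as $2\cdot\mbf 1_K-\mbf J$. Since
\begin{equation*}
(\W-\gamma\mbf J)\cdot(2\cdot\mbf 1_K-\mbf J)=\gamma nm-M+2\big(\W(K)-\gamma|K|\big),
\end{equation*}
the cut $K$ maximizes $\W(K)-\gamma|K|$, and $\W''=\W-2\gamma\mbf 1_K$.

Comparison with the empty cut gives $\gamma|K|\le\W(K)$. Also $2\W(K)-M\le M$, by the definition of $M$. Hence $|K|\le M/\gamma<m$. If $X$ were neither empty nor the set of all rows, $K$ would meet every column. So $K$ is a union of columns. By maximality it contains every column with $c_j>\gamma n$ and none with $c_j<\gamma n$. Subtracting $2\gamma$ from all entries of column $j$ changes $\rho_j^2$ by $-4\gamma c_j+4\gamma^2n$.
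\end{proof}

\subsection{Halving the Ground State Energy}

\begin{proposition}\label{prop:halve}
Starting from $M=M_0>0$, one can reach $M\le M_0/2$ in $O(n^2+n\log m)$ mode updates.
\end{proposition}

\begin{proof}
Fix $\sigma=32nM_0/m$, and set
\begin{equation*}
\psi_j=\sqrt{\rho_j^2+\sigma^2},\qquad\Psi=\sum_j(\psi_j-\sigma)\ge0 .
\end{equation*}
Initially $\Psi\le\sum_j\rho_j\le2M_0$ by Eq.~(\ref{cols}). Every move below decreases $\Psi$, so this bound persists. By concavity of the square root, if each $\rho_j^2$ changes by $\delta_j$, then $\Psi$ changes by at most $\sum_j\delta_j/(2\psi_j)$.

Suppose that currently $M>M_0/2$. Let $F=\{j:c_j>4nM/m\}$, so that $|F|\le m/(4n)$.

{\it Case 1: $\sum_{j\in F}c_j\ge M/2$.} We have $\sum_{j\in F}\psi_j\le\Psi+\sigma|F|\le10M_0$. The Cauchy--Schwarz inequality gives
\begin{equation*}
\sum_{j\in F}\frac{c_j^2}{\psi_j}\ge\frac{(M/2)^2}{10M_0}\ge\frac{M_0}{160}.
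\end{equation*}
Split $F$ into the classes $F_l=\{j:2^lnM/m<c_j\le2^{l+1}nM/m\}$ with $l\ge2$. Since $c_j\le M$, at most $\log_2m$ of them are nonempty. Take the class that contributes most to the last sum, and apply a pair with $\gamma=2^{l-1}M/m>M/m$. For $j\in F_l$ we have $\frac14\le\gamma n/c_j<\frac12$, so $4\gamma(c_j-\gamma n)\ge3c_j^2/(4n)$. By Lemma~\ref{lem:lock}, no column norm increases, and $\Psi$ falls by at least
\begin{equation*}
\frac3{8n}\sum_{j\in F_l}\frac{c_j^2}{\psi_j}\ \ge\ \frac{3M_0}{1280\,n\log_2m}.
\end{equation*}

{\it Case 2: $\sum_{j\notin F}c_j>M/2$.} At most $\Psi/\sigma\le m/(16n)$ columns have $\psi_j>2\sigma$. Those of them outside $F$ have total field at most $M/4$. The columns with $\psi_j\le2\sigma$ therefore have total field at least $M/4$, and $\sum_jc_j/\psi_j\ge M/(8\sigma)$. Apply a single update with $\gamma=M/(8nm)$. Then $\delta_j=-2\gamma c_j+\gamma^2n$, and $\Psi$ falls by at least
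\begin{equation*}
\frac{\gamma M}{8\sigma}-\frac{\gamma^2nm}{2\sigma}=\frac{M^2}{128\,\sigma nm}\ge\frac{M_0}{2^{14}n^2}.
\end{equation*}

The total decrease of $\Psi$ is at most $2M_0$. So Case 1 occurs $O(n\log m)$ times and Case 2 occurs $O(n^2)$ times before $M\le M_0/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
After $k$ applications of Proposition~\ref{prop:halve}, Eq.~(\ref{MV}) gives $V\le M^2\le4^{-k}nm\,V_0$. Take $k=\lceil\frac12\log_2(nm/\eps)\rceil$, and stop earlier if $\W=0$.
\end{proof}

\section{Limits on the Rate of Convergence}\label{app:lower}

\subsection{Rates Below the One-Step Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Here $d=nm$ and $V_0=1$. If $\gamma d\le(2-\delta)M$, then Eq.~(\ref{onestep}) gives $V-V'\ge\gamma^2d\,\delta/(2-\delta)\ge\delta\gamma^2d/2$. Summing over the updates, $\sum_t\gamma_t^2\le2/(\delta d)$. For $T\le\delta d/8$ it follows that $\sum_{t<T}\gamma_t\le\sqrt{2T/(\delta d)}\le\frac12$. Update $t$ moves $W_{11}$ by $\gamma_t$, so $W_{11}\ge\frac12$ at time $T$, and $V_T\ge\frac14$.

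For the second claim, always choose a ground state with $v_2=\dots=v_n$ and $h_2=\dots=h_m$. Rows $2,\dots,n$ of $\W$ then stay equal to one another, and so do columns $2,\dots,m$. Such a ground state exists at each step: from any ground state, reset $\mbf v=\mathrm{sgn}(\W\mbf h)$ and then $\mbf h=\mathrm{sgn}(\W^T\mbf v)$, with $\mathrm{sgn}\,0=1$.

Let $x=|W_{11}|$, and let $\mbf R$ be $\W$ with this entry set to zero. The matrix $\mbf R$ is constant on three blocks: the rest of row 1, the rest of column 1, and the lower right block. With $h_2=1$, we can match the signs of all three blocks by choosing $v_1$, $v_2$ and $h_1$. Each block has at least $n-1\ge50$ entries. Hence
\begin{equation}\label{Rbound}
M(\W)+x\ \ge\ M(\mbf R)=\sum_{ij}|R_{ij}|\ \ge\ \sqrt{50}\,\|\mbf R\| .
\end{equation}

Put $L=2x^2-V=x^2-\|\mbf R\|^2$, so that $L\le V$ and initially $L=1$. An update with $\gamma\le M/d$ gives $V'\le V-\gamma M$ and $x'^2\ge x^2-2\gamma x$. Thus
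\begin{equation*}
L'\ge L-\gamma(4x-M).
\end{equation*}
If $M\ge4x$, then $L'\ge L$. If $M<4x$, then Eq.~(\ref{Rbound}) gives $\|\mbf R\|^2\le x^2/2$, so $x^2\le2L$ and
\begin{equation*}
\gamma(4x-M)\le\frac{M(4x-M)}d\le\frac{4x^2}d\le\frac{8L}d .
\end{equation*}
By induction $L$ stays positive, and $V_T\ge L_T\ge(1-8/d)^T$.
\end{proof}

\subsection{Two Updates}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $k=\lfloor n/2\rfloor$, $x_j=j^{-1/2}$, and $r_i=2x_{\lceil i/2\rceil}$ for $i\le n$. Take $\W=\mbf B+\mbf R$, where $B_{ij}=r_i/m$ and the only nonzero entries of $\mbf R$ are $R_{2j-1,j}=x_j$ and $R_{2j,j}=-x_j$ for $j\le k$. These two matrices are orthogonal, so $V_0\ge\|\mbf R\|^2=2H_k$.

Given a state, let $G=\{j\le k:v_{2j-1}\ne v_{2j}\}$. Then
\begin{equation*}
\mbf v^T\mbf B\mbf h\le|\mbf r\cdot\mbf v|\le\sum_ir_i-4\sum_{j\in G}x_j,\qquad
\mbf v^T\mbf R\mbf h\le2\sum_{j\in G}x_j .
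\end{equation*}
So $\mbf v^T\W\mbf h\le\sum_ir_i$. Equality requires $G=\emptyset$ and $\mbf v^T\mbf B\mbf h=\sum_ir_i$, and therefore holds exactly when $\mbf v\mbf h^T=\mbf J$. The first update is thus along $\mbf J$, and the second is along $2\cdot\mbf 1_K-\mbf J$ for some cut $K$. The total change lies in the span of $\mbf 1_K$ and $\mbf 1_{K^c}$. Projecting $\W$ on this span gives
\begin{equation}\label{proj}
V_0-V_2\le\frac{\W(K)^2}{|K|}+\frac{\W(K^c)^2}{|K^c|},
\end{equation}
where the term of an empty set is omitted.

Consider any nonempty cut $K=K(X,Y)$ and put $\kappa=\sqrt{|K|/m}$. Since $K(X,Y)=K(X^c,Y^c)$, we may assume $|Y|\le m/2$. Then
\begin{equation*}
|K|=|X|(m-|Y|)+(n-|X|)|Y|\ \ge\ \max\big(m|X|/2,\ n|Y|\big).
\end{equation*}
As $r_i\le2\sqrt{2/i}$, any $p$ of the numbers $r_i$ sum to at most $4\sqrt{2p}$. Therefore
\begin{equation*}
0\le\mbf B(K)\le4\sqrt{2|X|}+4\sqrt{2n}\,\frac{|Y|}m\le8\kappa+4\kappa .
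\end{equation*}
Column $j\le k$ contributes $\pm x_j$ to $\mbf R(K)$ if $X$ contains exactly one of the rows $2j-1$ and $2j$, and contributes zero otherwise. At most $|X|$ columns contribute, so $|\mbf R(K)|\le2\sqrt{|X|}\le3\kappa$. Altogether $\W(K)^2/|K|\le225/m$. Applying this to both cuts in Eq.~(\ref{proj}) gives $V_0-V_2\le450/m\le225\,V_0/(mH_k)$.
\end{proof}

\subsection{Arbitrary Schedules}

The last bound is a standard covering argument from rate-distortion theory. We use the Chernoff bounds $\Pr(\chi^2_k\le ak)\le(ea)^{k/2}$ for $0<a<1$, and $\Pr(\chi_d^2>2d)\le(2/e)^{d/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $T$ be the integer part of the stated minimum. After at most $T$ updates, the change in $\bt$ lies in the span of $T$ vectors $\bp(\mbf s)$. There are at most $2^{NT}\le\eps^{-d/16}$ such subspaces, and this family does not depend on the initial parameters $\bt_0$. The final variance is at least the squared distance from $\bt_0$ to one of them.

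Each subspace has codimension at least $k=\lceil d/2\rceil$. The probability that its squared distance from $\bt_0$ is at most $2\eps d$ is therefore at most
\begin{equation*}
\Pr(\chi_k^2\le4\eps k)\le(4e\eps)^{k/2}\le\eps^{d/8},
\end{equation*}
where we used $4e\sqrt\eps\le1$. By a union bound, outside an event of probability $\eps^{d/16}+(2/e)^{d/2}$, all these squared distances exceed $2\eps d$ and $V_0\le2d$. The final variance then exceeds $\eps V_0$.
\end{proof}

\section{Variants of the Paired Update}\label{variants}

\subsection{Random Learning Rates}

\begin{proposition}
For an unbiased machine, let $\ell=\frac12\ln(4d\Delta)$, and let $\gamma=e^{-\xi}\sqrt{V/8}$ with $\xi$ uniform on $[0,\ell]$. A pair with rate $\gamma$ satisfies
\begin{equation*}
\E\,V(\bt'')\le\Big(1-\frac1{8\Delta\ln(4d\Delta)}\Big)V(\bt).
\end{equation*}
\end{proposition}

\begin{proof}
The quantities of Algorithm~\ref{alg} are used only in the analysis. Let $Z(\gamma)=\{k:\lambda_k\ge\sqrt8\,\gamma\}$. If this set is nonempty, let $k$ be its least element. Then $M_{U_k}\ge\gamma w_k$ by Eq.~(\ref{Mk}), and Theorem~\ref{thm:pair} gives a decrease of at least $2\gamma^2w_k$. Hence
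\begin{equation*}
V(\bt)-V(\bt'')\ge2\gamma^2\sum_{k\in Z(\gamma)}d_{u_k}.
\end{equation*}
This also holds when $Z(\gamma)$ is empty, since a pair never increases $V$. The density of $\gamma$ is $1/(\ell\gamma)$, and $\lambda_k\le\sqrt V$. Integrating, we get
\begin{equation*}
V(\bt)-\E\,V(\bt'')\ge\frac1{8\ell}\sum_kd_{u_k}\big(\lambda_k^2-e^{-2\ell}V\big)
\ge\frac V{8\ell}\Big(\frac1\Delta-2de^{-2\ell}\Big)=\frac V{16\ell\Delta}.
\end{equation*}
The second step uses the identity in Eq.~(\ref{charge}) and $\sum_kd_{u_k}=2d$.
\end{proof}

\subsection{Inexact Ground States}

Finding exact ground states is NP-hard, but Lemma~\ref{lem:compare} needs much less. Compute $U=U_{k_*}$ and $\gamma$ by Algorithm~\ref{alg}, and sample $\mbf z$ by Lemma~\ref{lem:khin}. For the first update, take the output of any solver, and let $\mbf s$ be the state of lowest energy among this output and its two trial states $\mbf x_\pm$. For the second update, take any solver output for $\bt'$, and let $\mbf s'$ be the state of lowest energy under $\bt'$ among this output and the trial states $\mbf y_\pm$ of $\mbf s$.

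\begin{proposition}
For every machine and every solver, this procedure gives $\E\,V(\bt'')\le(1-\frac1{4\Lambda})V(\bt)$.
\end{proposition}

\begin{proof}
Replacing a state by one of its trial states $\mbf x_\pm$ leaves the set $\{\mbf x_+,\mbf x_-\}$ unchanged. So Eq.~(\ref{beats}) holds. Take expectations in Lemma~\ref{lem:compare} and use Eq.~(\ref{Mk}). The expected decrease is at least the quantity $g$ of Eq.~(\ref{g}), and we showed that $g\ge V/(4\Lambda)$.
\end{proof}

\subsection{Including the Data Term}

For an unbiased RBM with data distribution $q$, the complete mode update of Ref.~\onlinecite{mode}, written for $\pm1$ spins, is
\begin{equation}\label{full}
\W\mapsto\W+\gamma\big[\mbf C(\W)-\mbf v^*\mbf h^{*T}\big],\qquad
\mbf C(\W)=\E_{\mbf v\sim q}\big[\mbf v\tanh(\W^T\mbf v)^T\big],
\end{equation}
where $(\mbf v^*,\mbf h^*)$ is a ground state. Here the rows of $\W$ are the visible nodes, and $m$ still denotes the size of the larger layer.

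\begin{proposition}
Suppose that $\|\W\|\le1/(128\Lambda m^2)$. For every $q$, two updates~(\ref{full}) with the rate of Algorithm~\ref{alg} multiply the variance by at most $1-1/(8\Lambda)$. The hypothesis is therefore preserved, and the bound can be iterated.
\end{proposition}

\begin{proof}
Put $r=\|\W\|$ and $\kappa=4m^2r\le1/(32\Lambda)$. We have $\gamma=\lambda_{k_*}/\sqrt8\le r$ and $\|\mbf v\mbf h^T\|\le m$. Since $|\tanh x|\le|x|$, we also have $\|\mbf C(\mbf X)\|\le m\|\mbf X\|$ for every $\mbf X$. Let $\W_1,\W_2$ be the two iterates, and let $\mbf A,\mbf A'$ be the sign matrices of the two ground states used. Put $\widetilde\W=\W-\gamma(\mbf A+\mbf A')$. Then $\|\W_1\|\le r+mr^2+mr\le3mr$, so
\begin{equation*}
\|\W_2-\widetilde\W\|=\gamma\|\mbf C(\W)+\mbf C(\W_1)\|\le\kappa r .
\end{equation*}
The matrix $\mbf A'$ is optimal for $\W_1$, which lies within distance $mr^2$ of $\W-\gamma\mbf A$. Hence
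\begin{equation*}
(\W-\gamma\mbf A)\cdot\mbf A'\ge M(\W-\gamma\mbf A)-2m^2r^2 .
\end{equation*}
By Eq.~(\ref{twostep}), $\|\widetilde\W\|^2$ exceeds the variance after an exact pair by at most $4\gamma m^2r^2\le\kappa r^2$. Theorem~\ref{thm:conv} now gives $\|\widetilde\W\|^2\le(1-\frac1{4\Lambda}+\kappa)r^2\le r^2$. Finally,
\begin{equation*}
\|\W_2\|^2\le\|\widetilde\W\|^2+(2\kappa+\kappa^2)r^2\le\Big(1-\frac1{4\Lambda}+4\kappa\Big)r^2\le\Big(1-\frac1{8\Lambda}\Big)r^2 . \qedhere
\end{equation*}
\end{proof}

\end{document}
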